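# Critical Dimensions for the Midpoint Gradient Penalty in $\mu$-Wasserstein GAN

Claude

*Autonomous unpublished manuscript*

## Abstract

The simple gradient penalty $\mu$-Wasserstein GAN is locally stable for many penalty measures $\mu$. One of them, $\mu_{mid}$, is the law of the midpoint of a real and a generated sample. We ask whether this penalty keeps its effect as the discriminator grows: does the local convergence rate stay away from zero, and does the discriminator's optimal value stay finite?

For data on a closed connected manifold, both answers are positive in dimension at most three and both are negative in dimension at least four. For arbitrary data, a uniform rate requires bounded support and mass at least $ct^2$ in every cap of width $t$. For log-concave data, this condition is also sufficient.

On every convex body, we determine up to constants both the rate and the largest value under bounded reweighting of the data, for polynomial discriminators of degree $n$. The growth exponent of the value is $(\mathrm{Ent}-4)_+$, where $\mathrm{Ent}$ is the volume entropy of the Hilbert geometry of the body.

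## 1 Introduction

Generative adversarial networks (GANs) [7] train a generator against a discriminator. In the Wasserstein GAN (WGAN) [2], the objective is linear in the discriminator, so it is unbounded without regularization. The usual remedy penalizes the discriminator's gradient at random points. WGAN-GP [8] draws these points from a measure $\mu_{GP}$ on segments between real and generated samples. Sobolev GAN [14] constrains the mean squared gradient under a general measure.

The local analysis of training was developed by Nagarajan and Kolter [15]. Mescheder, Geiger and Nowozin [12] proved stability for squared gradient penalties on the data distribution $p_d$ or the generator distribution $p_g$. Kim, Park and Hwang [9] extended this result to general penalty measures, including singular ones, in a model called the simple gradient penalty $\mu$-WGAN (SGP $\mu$-WGAN). They argued that stability is governed by the support of $\mu$, and suggested that its weights may influence the speed.

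To test this view, they introduced the midpoint measure $\mu_{mid}$. At equilibrium its support contains that of the data, because $x=(x+x)/2$. It also obtained the highest inception score in both of their CIFAR-10 experiments.

These stability theorems concern one fixed finite-dimensional discriminator. For unrestricted discriminators, the closest work is that of Milne and Nachman [13]. For bounded densities on a convex domain, they show that the one-sided WGAN-GP value is finite and equals a congested transport cost. Their finiteness bound relies on $\mu_{GP}$ charging entire segments. We know of no corresponding result, positive or negative, when only the midpoint is charged.

This study asks **for which data a penalty at midpoints controls discriminators of every size**. The difficulty is that a midpoint lies near a supporting hyperplane of the data only if both endpoints do. The penalty mass there is therefore roughly the square of the data mass.

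Our contributions are the following.

- For arbitrary data, we give a necessary condition for a convergence rate that is uniform in the size of the discriminator. It excludes all unbounded supports, and all bounded densities in dimension at least four. It is sufficient for log-concave data.
- We settle the question on closed connected manifolds. The threshold lies between dimensions three and four for every $C^2$ embedding, in any codimension.
- On any convex body, we express the inverse rate and the largest value as the supremum and the integral of a single geometric function. This links the game to Hilbert geometry, and gives a second threshold between dimensions four and five.

The main geometric tools are Macbeath regions [4, 6] and the entropy theorems of Tholozan [16] and Vernicos and Walsh [17]. The weight that arises on convex bodies also appears in the study of Hankel operators by Bampouras and Perfekt [3].

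## 2 Preliminaries

We first fix notation. We then define the rate and the value, and reduce both to functional inequalities. The lemmas of Sections 2 and 3 are proved in Appendix A.

### 2.1 Notations and Preliminaries Regarding the Midpoint Measure

Let $p=p_d$ be the data distribution on $\mathbb R^d$. For independent $X\sim p$ and $Y\sim q$, let $\mu_{mid}(p,q)$ be the law of $(X+Y)/2$. Put
$$\mu^*=\mu_{mid}(p,p),\qquad \mathcal E(f)=\mathbb E_{\mu^*}|\nabla f|^2 .$$
The volume of a set $A$ is $|A|$. Constants in $\lesssim$ and $\asymp$ may depend on the data, the generator and the penalty weight. They never depend on a test function or on the size of the discriminator.

Suppose that $p$ has bounded support. For a unit vector $u$, define
$$T_u(x)=\max_{y\in \operatorname{supp}p}u\cdot y-u\cdot x .$$
We call $\{T_u\le t\}$ a cap of width $t$. Since $T_u$ is affine and nonnegative on the support,
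$$\mu^*\{T_u\le t\}\le p\{T_u\le 2t\}^2. \tag{1}$$

Let $C_b^1$ be the space of bounded $C^1$ functions with bounded gradient. We also use bounded Lipschitz test functions, for which $|\nabla f|(x)$ means $\lim_{r\to0}\operatorname{Lip}(f|_{B(x,r)})$. Their mollifications $f_\epsilon\in C_b^1$ converge uniformly, and $\limsup|\nabla f_\epsilon|\le|\nabla f|$ at every point. Hence $\limsup\int|\nabla f_\epsilon|^2d\nu\le\int|\nabla f|^2d\nu$ for every finite measure $\nu$, including singular ones.

### 2.2 Problem Setting as a Dynamic System

With penalty weight $\rho>0$, the discriminator $f$ maximizes
$$\mathbb E_pf-\mathbb E_qf-\frac\rho2\,\mathbb E_{\mu_{mid}(p,q)}|\nabla f|^2. \tag{2}$$
The generator chooses $q=p_\theta$, with $\theta\in\mathbb R^m$, to minimize $\mathbb E_pf-\mathbb E_qf$. We consider the realizable case $p_{\theta^*}=p$.

**Definition 1.** A *feature space* is a space $F=\operatorname{span}(1,\phi_1,\dots,\phi_N)$ of $C^2$ functions with $N>m$, $\mathcal E(\phi_i)<\infty$ and $\operatorname{Cov}_p(\phi)=I$. Its discriminator is $D(x;\psi)=\psi\cdot\phi(x)$.

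Rates can be compared only after a normalization, because rescaling the features changes them. We use whitening under the data, which does not depend on the penalty measure.

The dynamic system of [9] becomes
$$\dot\psi=\mathbb E_p\phi-\mathbb E_{p_\theta}\phi-\rho Q(\theta)\psi,\qquad \dot\theta=R(\theta)^T\psi,$$
where $Q(\theta)_{ij}=\mathbb E_{\mu_{mid}(p,p_\theta)}[\nabla\phi_i\cdot\nabla\phi_j]$ and $R(\theta)=\nabla_\theta\mathbb E_{p_\theta}\phi$. We assume that these matrices are $C^1$ near $\theta^*$, and write $Q,R$ for their values there. The Jacobian at $(0,\theta^*)$ and the local *rate* are
$$J=\begin{bmatrix}-\rho Q&-R\\R^T&0\end{bmatrix},\qquad \gamma(F)=-\max\{\operatorname{Re}z:z\in\operatorname{spec}J\}.$$
The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $Q$ are the min–max values of $\mathcal E(f)/\operatorname{Var}_pf$ on $F$ modulo constants. In quotients we use the convention $0/0=0$.

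**Lemma 1.** *Suppose that $R$ has full column rank, and let*
$$\sigma(F)=\inf_{|w|=1}\ \sup_{f\in F}\frac{(w\cdot\nabla_\theta\mathbb E_{p_\theta}f|_{\theta^*})^2}{\mathcal E(f)}\in(0,\infty].$$
*Then*
$$\min\{\rho\lambda_1/2,\ \sigma(F)/\rho\}\le\gamma(F)\le\rho\lambda_{m+1}.$$

The lower bound is a variant of the eigenvalue estimates in [15]. The quantity $\sigma(F)$ can only increase when $F$ is enlarged.

Our second quantity needs no normalization of the features.

**Definition 2.** The *value* $V_F(p,q)$ is the supremum of (2) over a linear space $F$, and $V=V_{C_b^1}$. A *reweighting* of $p$ is a probability measure $q=(1+g)p$ with $|g|\le1/2$. Let $\bar V_F$ be the supremum of $V_F(p,q)$ over all reweightings. The problem is *well posed* at $p$ if $V(p,q)<\infty$ for every reweighting $q$.

A reweighting has exactly the support of the data. An infinite value at a reweighting therefore cannot be caused by a mismatch of supports.

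**Lemma 2.** *Let $\beta_F=\sup_{f\in F}(\mathbb E_p|f-\mathbb E_pf|)^2/\mathcal E(f)$. Then*
$$\frac{\beta_F}{48\rho}\le\bar V_F\le\frac{\beta_F}{4\rho}.$$
*The problem is well posed if and only if $\beta_{C_b^1}<\infty$.*

By Lemmas 1 and 2, both a uniform rate and well-posedness follow from the inequality
$$\operatorname{Var}_pf\lesssim\mathcal E(f)\qquad\text{for all }f\in C^1. \tag{P}$$

## 3 Toy Examples

The first example shows that a penalty measure with full support can lose its effect exponentially fast.

**Lemma 3** (Gaussian GAN). *Let $p=N(0,1)$ and $p_\theta=N(\theta,1)$. Let $F_n$ be the polynomials of degree at most $n$, with $n\ge2$. Then*
$$\gamma(F_n)\asymp n^{3/2}3^{-n},\qquad V(p,p_\theta)=\infty\quad\text{for every }\theta\ne0.$$
*If the penalty measure is $p_d$ instead, the rate is positive and independent of $n$.*

The second example concerns normalized data, for which the penalty can fail completely.

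**Lemma 4** (Spherical GAN). *Let $p$ be supported on the unit sphere, with $p(B(x,r))\le Cr^4$ for all $x$ and $r$. Then $V(p,q)=\infty$ for every probability measure $q\ne p$ on the sphere.*

## 4 Main Theorems

Section 4.1 describes how the discriminator grows. Section 4.2 states the results and outlines their proofs, which are given in full in Appendices B–D.

### 4.1 Assumptions

The first assumption says that the discriminators eventually approximate every test function.

**Assumption 1.** $F_1\subset F_2\subset\cdots$ are feature spaces. Every $f\in C_b^1$ is a limit of elements of $\bigcup_nF_n$ in the seminorm $(\mathbb E_pf^2+\mathcal E(f))^{1/2}$.

For bounded support, it suffices that the union be dense in $C^1$ on the convex hull of the support. If the support is infinite, any dense sequence of features can be whitened after arbitrarily small perturbations.

The second assumption says that the generator parameters are identifiable.

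**Assumption 2.** The generator is fixed, and $R$ has full column rank for $F_1$, hence for every $F_n$.

We write $\gamma_n=\gamma(F_n)$ and $\bar V_n=\bar V_{F_n}$. When $F_n$ consists of the polynomials of degree at most $n$, the sequence starts at a sufficiently large degree.

### 4.2 Main Theorems

**Theorem 1** (Arbitrary data). *Consider the condition*
$$\operatorname{supp}p\text{ is bounded}\quad\text{and}\quad\inf_{|u|=1,\ 0<t\le1}\frac{p\{T_u\le t\}}{t^2}>0. \tag{C}$$

*(a) If (C) fails, then $\gamma_n\to0$. In particular, this holds for every bounded density on $\mathbb R^d$ with $d\ge4$.*

*(b) Suppose that $p$ has a density within constant factors of a log-concave density. If (C) holds, then (P) holds and $\inf_n\gamma_n>0$.*

For (a), a uniform rate implies a recursion that bounds the Laplace transform at $2s$ by its square at $s$, up to a polynomial factor. Iterating this recursion forces bounded support and excludes caps of small mass. For (b), an exponential tilt gives a pointwise lower bound on the midpoint density.

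**Theorem 2** (Manifolds). *Let $\mathcal M\subset\mathbb R^d$ be a compact connected $C^2$ submanifold without boundary, of dimension $k\ge1$. Let $p$ have a density on $\mathcal M$ that is bounded above and away from zero.*

*(a) If $k\le3$, then (P) holds, $\inf_n\gamma_n>0$, and the problem is well posed.*

*(b) If $k\ge4$, then $\gamma_n\to0$ and the problem is ill posed. More precisely, there is a nonempty relatively open $U\subset\mathcal M$ such that $V(p,q)=\infty$ for every probability measure $q$ on $\mathcal M$ with $q|_U\ne p|_U$.*

The midpoint of a chord of length $h$ lies within $O(h^2)$ of $\mathcal M$, and near an outermost point this order is exact. There, the penalty mass within distance $r$ of $\mathcal M$ has order $r^{k/2}$. Cutting off a discriminator at that distance costs $r^{k/2-2}$, which identifies $k=4$ as critical.

Now let $K\subset\mathbb R^d$ be a convex body, with units chosen so that $\operatorname{diam}K=1$. For $x$ in its interior, define
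$$\delta(x)=\operatorname{dist}(x,\partial K),\qquad\omega(x)=|K\cap(2x-K)|,\qquad W(x)=\frac{\delta(x)^2}{\omega(x)}.$$
The set $K\cap(2x-K)$ is the Macbeath region of $x$. Put $K_n=\{x\in K:\delta(x)\ge n^{-2}\}$.

**Theorem 3** (Convex bodies). *Let $p$ have a density on $K$ that is bounded above and away from zero. Let $F_n$ be the polynomials of degree at most $n$. For all large $n$,*
$$\frac1{\gamma_n}\asymp\sup_{K_n}W,\qquad\qquad\bar V_n\asymp\int_{K_n}W(x)\,dx .$$
*The problem is well posed if and only if $\int_KW<\infty$.*

No regularity of $\partial K$ is assumed. Both upper bounds follow from a Hardy inequality and the fact that a polynomial of degree $n$ cannot concentrate outside $K_n$. For the lower bounds, we attach to each Macbeath region a polynomial concentrated on a cap of comparable volume. A single cap produces a slow mode. A sum over many caps, with random signs, produces a large value.

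## 5 Performance of the Penalty Measures

We now evaluate the formulas of Theorem 3 and compare them with the other penalty measures of [9]. The proofs are in Appendix E.

**Corollary 1.** *In Theorem 3, $\gamma_n\asymp1$ if $d\le2$. If $d\ge3$, then*
$$n^{-2(d-2)}\lesssim\gamma_n\lesssim n^{-(d-3)}.$$
*Every polytope attains the lower order, and the ball attains the upper order.*

The value is described by the Hilbert geometry of $K$. This is the Finsler geometry whose norm at $x$ is $v\mapsto\frac12(1/t_++1/t_-)$, where $t_\pm>0$ and $x\pm t_\pm v\in\partial K$. Let $\mathrm{Vol}$ be its Busemann volume, and let $\mathcal B_r$ be its ball of radius $r$ about a fixed point. The upper volume entropy is
$$\mathrm{Ent}(K)=\limsup_{r\to\infty}r^{-1}\log\mathrm{Vol}(\mathcal B_r).$$
We use two published facts. First, $\mathrm{Ent}(K)\le d-1$ [16; 17, Corollary 3]. Second,
$$\mathrm{Ent}(K)=2\limsup_{\epsilon\to0}\frac{\log N_{\rm f}(\epsilon)}{\log(1/\epsilon)},$$
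where $N_{\rm f}(\epsilon)$ is the least number of maximal flags of a polytope within Hausdorff distance $\epsilon$ of $K$ [17, Theorem 1, upper version].

**Corollary 2.** *In Theorem 3,*
$$\limsup_{n\to\infty}\frac{\log\bar V_n}{\log n}=(\mathrm{Ent}(K)-4)_+ .$$
*The problem is well posed if $\mathrm{Ent}(K)<4$ and ill posed if $\mathrm{Ent}(K)>4$. In particular, it is well posed on every convex body with $d\le4$, and on every polytope in any dimension. On the ball, it is well posed exactly when $d\le4$.*

Thus polytopes have the slowest rates although their values are always finite. The ball has the fastest rate and the largest possible growth exponent of the value.

The other four measures in [9] are $p_d$, $p_g$, $\mu_{GP}$ and $\mu_{g,anc}$. The last one is uniform on the segment from a generated sample to a fixed anchor. None of them has a critical dimension.

**Lemma 5.** *For the data of Theorems 2 and 3, each of these four penalty measures gives $\gamma_n\asymp1$ and a well-posed problem, in every dimension.*

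**Table 1.** Orders of the rate and the largest value for polynomial discriminators of degree $n$.

| Penalty | Support of the data | $\gamma_n$ | $\bar V_n$ |
|---|---|---|---|
| $p_d,\ p_g,\ \mu_{GP},\ \mu_{g,anc}$ | any convex body | $1$ | $1$ |
| $\mu_{mid}$ | any convex body, $d\le2$ | $1$ | $1$ |
| $\mu_{mid}$ | polytope, $d\ge3$ | $n^{4-2d}$ | $1$ |
| $\mu_{mid}$ | ball, $d=3$ | $1$ | $1$ |
| $\mu_{mid}$ | ball, $d=4$ | $n^{-1}$ | $1$ |
| $\mu_{mid}$ | ball, $d=5$ | $n^{-2}$ | $\log n$ |
| $\mu_{mid}$ | ball, $d\ge6$ | $n^{3-d}$ | $n^{d-5}$ |

## 6 Conclusion

The midpoint penalty satisfies the support condition for local stability, but its control of large discriminators depends on the dimension and the convex geometry of the data. We characterized this dependence on closed manifolds and convex bodies, and characterized uniform rates for log-concave data.

The results concern the population problem. The rates describe the pair $(\psi,\theta)$ with whitened linear features, and we make no separate claim about the speed of $\theta$. They are therefore compatible with the good scores reported in [9]. They suggest that in high dimension those scores depend on the network architecture as well as on the penalty. A characterization of (P) for all distributions remains open.

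## Appendix A: Proof of the Preliminary Lemmas and Toy Examples

**Proof of Lemma 1.** We may assume $Q>0$. Otherwise $\lambda_1=0$, and both bounds follow by applying the argument to $Q+\epsilon I$ and letting $\epsilon\to0$.

Let $(\psi,w)$ be an eigenvector of $J$ with eigenvalue $z$. Since $R$ is injective, $\psi\ne0$, and we take $|\psi|=1$. Eliminating $w$ gives
$$z^2+\rho(\bar\psi^TQ\psi)z+|R^T\psi|^2=0.$$
If $z$ is not real, then $\operatorname{Re}z\le-\rho\lambda_1/2$. The case $z=0$ would give $R^T\psi=0$ and $\rho\bar\psi^TQ\psi=-\bar\psi^TRw=0$, which is impossible. Thus a real eigenvalue has the form $z=-s$ with $s>0$. If $s<\rho\lambda_1$, then $w\ne0$ and $sw=R^T(\rho Q-sI)^{-1}Rw$. Hence
$$s\ge\lambda_{\min}(R^TQ^{-1}R)/\rho=\sigma(F)/\rho .$$
This proves the lower bound.

For the upper bound, consider the symmetric matrix
$$H(s)=\begin{bmatrix}\rho Q-sI&R\\R^T&sI\end{bmatrix}.$$
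It is singular exactly when $-s\in\operatorname{spec}J$. By the Schur complement, $H(0)$ has $m$ negative and $N$ positive eigenvalues. At $s=\rho\lambda_{m+1}$, the matrix is negative semidefinite on a subspace of dimension $m+1$. Its $(m+1)$-st smallest eigenvalue therefore vanishes at some $s\in(0,\rho\lambda_{m+1}]$. ∎

**Proof of Lemma 2.** Optimizing over multiples of $f$ gives
$$V_F(p,q)=\frac1{2\rho}\sup_{f\in F}\frac{(\mathbb E_pf-\mathbb E_qf)^2}{\mathbb E_{\mu_{mid}(p,q)}|\nabla f|^2}. \tag{3}$$
For a reweighting, we have $\frac12\mu^*\le\mu_{mid}(p,q)\le\frac32\mu^*$ and $|\mathbb E_p[gf]|\le\frac12\mathbb E_p|f-\mathbb E_pf|$. If $\zeta=\operatorname{sign}(f-\mathbb E_pf)$, the choice $g=(\zeta-\mathbb E_p\zeta)/4$ gives $\mathbb E_p[gf]=\frac14\mathbb E_p|f-\mathbb E_pf|$. This proves the two bounds.

Suppose that the problem is well posed. The functionals $g\mapsto\mathbb E_p[gf]$ with $f\in C_b^1$ and $\mathcal E(f)\le1$ are then pointwise bounded on the mean-zero subspace of $L^\infty(p)$. The uniform boundedness principle gives $\beta_{C_b^1}<\infty$. The converse follows from the upper bound. ∎

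**Proof of Lemma 3.** Here $\mu^*=N(0,1/2)$. Let $h_j(x)=\mathrm{He}_j(\sqrt2x)/\sqrt{j!}$, where $\mathrm{He}_j$ are the probabilists' Hermite polynomials. The $h_j$ are orthogonal for $\mathcal E$, with $\mathcal E(h_j)=2j$.

Put $a_j=\mathbb E_ph_j^2$. For $0\le r<1/3$, Mehler's formula gives
$$\sum_ja_jr^j=(1-r^2)^{-1/2}\,\mathbb E_pe^{2rX^2/(1+r)}=\big((1-r)(1-3r)\big)^{-1/2}.$$
The coefficients of $(1-r)^{-1/2}$ are $b_j=\binom{2j}j4^{-j}\asymp(1+j)^{-1/2}$, so $a_j\asymp3^j(1+j)^{-1/2}$. Also, the identity $\mathbb E_pe^{t\sqrt2X-t^2/2}=e^{t^2/2}$ gives $(\mathbb E_ph_{2j})^2=b_j\le1$.

By Cauchy–Schwarz, every $f\in F_n$ satisfies
$$\operatorname{Var}_pf\le\mathcal E(f)\sum_{j=1}^n\frac{a_j}{2j}\lesssim3^nn^{-3/2}\,\mathcal E(f).$$
Lemma 1 now gives the lower bound on the rate.

For the upper bound, use the features $\phi_j=\mathrm{He}_j/\sqrt{j!}$. Then $R=e_1$, and $Q$ has no entries between even and odd indices. The even features thus form an invariant block $-\rho Q_{\rm even}$ of $J$. Testing this block with $h_j$, where $j$ is the largest even integer not exceeding $n$, gives
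$$\gamma(F_n)\le\frac{2\rho j}{a_j-1}\lesssim n^{3/2}3^{-n}.$$

For the value, take $f=e^{s\min(x,b)}$ with $s>0$ and let $b\to\infty$. The quotient in (3) tends to $4\sinh^2(s\theta/2)/s^2$, which is unbounded in $s$.

Finally, the penalty $p_d$ gives $Q=\operatorname{diag}(1,\dots,n)$. The spectrum of $J$ then consists of the roots of $z^2+\rho z+1$ and the numbers $-2\rho,\dots,-n\rho$. ∎

The following standard logarithmic cutoff is used for Lemma 4 and for Theorem 2.

**Lemma 6.** *Let $A$ be compact and $\varphi\in C_c^\infty(\mathbb R^d)$. Let $\nu$ be a finite measure with*
$$\nu\{z\in\operatorname{supp}\varphi:\operatorname{dist}(z,A)\le r\}\le Cr^2\qquad(0<r\le1).$$
*Then there are bounded Lipschitz functions $f_\epsilon$, equal to $\varphi$ on $A$, with $\int|\nabla f_\epsilon|^2d\nu\to0$.*

*Proof.* Let $\chi_\epsilon(r)$ equal $1$ for $r\le\epsilon^2$, equal $\log(\epsilon/r)/\log(1/\epsilon)$ on $[\epsilon^2,\epsilon]$, and vanish for $r\ge\epsilon$. Put $f_\epsilon=\varphi\,\chi_\epsilon(\operatorname{dist}(\cdot,A))$. The term containing $\nabla\varphi$ contributes $O(\epsilon^2)$. The other term contributes $O(\log^{-2}(1/\epsilon))$ on each of $O(\log(1/\epsilon))$ dyadic shells. ∎

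**Proof of Lemma 4.** If $x,y$ lie on the unit sphere and $z=(x+y)/2$, then
$$1-|z|\ge\tfrac12(1-|z|^2)=\tfrac18|x-y|^2.$$
Conditioning on $Y$ shows that $\mu_{mid}(p,q)$ gives mass at most $64Cr^2$ to the $r$-neighborhood of the sphere. Choose $\varphi$ with $\mathbb E_p\varphi\ne\mathbb E_q\varphi$, and apply Lemma 6 and (3). ∎

## Appendix B: Proof of Theorem 1

**Lemma 7.** *If $\gamma_n\not\to0$, there is $\eta\in(0,1)$ such that every bounded Lipschitz $f$ with $p\{f\ne0\}\le\eta$ satisfies*
$$\eta\,\mathbb E_pf^2\le\mathcal E(f). \tag{4}$$

*Proof.* Otherwise there are $f_i$ with $\mathbb E_pf_i^2=1$, $p\{f_i\ne0\}\to0$ and $\mathcal E(f_i)\to0$. They converge weakly to zero in $L^2(p)$. Given $\epsilon>0$, we can therefore choose $m+1$ of them whose covariance matrix exceeds $I/2$ and whose energies are below $\epsilon$.

These strict inequalities survive mollification. By Assumption 1, they also survive approximation in $F_n$ for all large $n$. The min–max principle gives $\lambda_{m+1}\le2(m+1)\epsilon$. Lemma 1 then implies $\gamma_n\to0$, a contradiction. ∎

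**Proof of Theorem 1(a).** Assume $\gamma_n\not\to0$. We derive (C) from (4). The dyadic iteration below adapts the classical proof that a Poincaré inequality implies exponential integrability [1]. For the midpoint measure, it can be continued to arbitrarily large exponents.

*Step 1: the support is bounded.* Fix a unit vector $u$, and choose $a$ with $p\{u\cdot x>a\}\le\eta$. Put
$$\xi(x)=u\cdot x-a,\qquad M(s)=\mathbb E_pe^{s\xi},\qquad M_b(s)=\mathbb E_pe^{s\min(\xi,b)}.$$
For $s,b>0$, take $f=(e^{s\min(\xi,b)}-1)_+$. With independent $X,X'\sim p$,
$$\mathcal E(f)\le s^2\,\mathbb E\exp\Big(2s\min\Big\{\frac{\xi(X)+\xi(X')}2,\,b\Big\}\Big)\le s^2\min\{2M_b(2s),\,M(s)^2\}.$$
Since $e^{2s\min(\xi,b)}\le2+2f^2$, inequality (4) gives
$$M_b(2s)\le2+\frac{2s^2}\eta\min\{2M_b(2s),\,M(s)^2\}.$$
At $s_0=\sqrt{\eta/8}$, the first term of the minimum yields $M_b(2s_0)\le4$, and hence $M(2s_0)\le4$. The second term shows that $\Lambda(s)=s^{-1}\log\max\{1,M(s)\}$ satisfies
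$$\Lambda(2s)\le\Lambda(s)+\frac{\log(2+2s^2/\eta)}{2s}.$$
The increments are summable along $s=2^js_0$, so $\Lambda$ is bounded along this sequence. Thus $\xi$ is essentially bounded above. Taking $u=\pm e_i$ proves that the support is bounded.

*Step 2: a light cap forces rapid decay.* Fix $u$, and write $T=T_u$ and $G(t)=p\{T\le t\}$. Then $G(t)>0$ for $t>0$. If $G(2t)\le\eta$, we may apply (4) to $\min\{(2t-T)_+,t\}$. This gives
$$\eta t^2G(t)\le\mathbb P\{T(X)+T(X')\le4t\}\le2G(2t)G(4t).$$
For $A(t)=128\,G(t)/(\eta t^2)$, this reads $A(t)\le A(2t)A(4t)$.

Suppose that $A(t_0)\le1/8$ for some $t_0\le1$. Then $G(t_0)\le\eta$ and $A(t_0/2)\le4A(t_0)\le1/2$. The numbers $A_j=A(2^{-j}t_0)$ therefore satisfy
$$A_0,A_1\le\tfrac12,\qquad A_{j+2}\le A_{j+1}A_j .$$
So $-\log_2A_j$ grows at least as fast as the Fibonacci sequence. Consequently, $G(t)$ tends to zero faster than every power of $t$. Hence $L(s)=\mathbb E_pe^{-sT}$ tends to zero faster than every power of $1/s$.

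*Step 3: rapid decay is impossible.* Apply (4) to $f=(e^{-sT_+}-e^{-st_0})_+$, for which $\mathcal E(f)\le s^2L(s)^2$. Using $L(s)\ge G(t_0)e^{-st_0}$, we find $C\ge1$ such that
$$L(2s)\le2e^{-2st_0}+\frac{2s^2}\eta L(s)^2\le Cs^2L(s)^2\qquad(s\ge1).$$
Thus $\tilde L(s)=4Cs^2L(s)$ satisfies $\tilde L(2s)\le\tilde L(s)^2$. By Step 2, $\tilde L(s_1)<1$ for some $s_1\ge1$. It follows that $L(s)\le e^{-\kappa s}$ along $s=2^js_1$, for some $\kappa>0$. This contradicts $L(s)\ge G(\kappa/2)e^{-\kappa s/2}$.

We conclude that $G(t)\ge\eta t^2/1024$ for all $u$ and all $t\le1$, which is (C).

For the last assertion, let $x_0$ maximize $|x|$ on a bounded support, and take $u=x_0/|x_0|$. Points $x$ of the support satisfy
$$|x-x_0|^2\le2x_0\cdot(x_0-x)=2|x_0|T_u(x). \tag{5}$$
The part of the support in the cap of width $t$ thus has volume $O(t^{(d+1)/2})$. For a bounded density and $d\ge4$, this violates (C). ∎

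For the converse, we need a uniform version of the Boas–Straube inequality [5].

**Lemma 8.** *Let $\Omega$ be convex with $B(0,r)\subset\Omega\subset B(0,1)$. Let $f_B$ be the mean of $f\in C^1$ over $B=B(0,r/2)$. For $\ell\in\{1,2\}$,*
$$\int_\Omega|f-f_B|^\ell\le C(d,r)\int_\Omega\operatorname{dist}(x,\partial\Omega)^\ell\,|\nabla f|^\ell .$$

*Proof.* Assume $f_B=0$. The ordinary Poincaré inequality bounds $\int_B|f|^\ell$ by the right side. Let $\chi$ be a smooth cutoff that vanishes on $B(0,r/4)$ and equals $1$ outside $B$.

For $b\in\partial\Omega$, the function $g(s)=(\chi f)(sb)$ vanishes on $[0,r/4]$. Integration by parts and Hölder's inequality give
$$\int_0^1|g|^\ell\le\ell^\ell\int_0^1(1-s)^\ell|g'|^\ell .$$
By convexity, $\operatorname{dist}(sb,\partial\Omega)\ge r(1-s)$. Also, $|\nabla(\chi f)|\le|\nabla f|+C|f|1_B$. Integrate in the polar coordinates $x=sb$. Their weight $s^{d-1}$ is bounded above and below on $[r/4,1]$, so the claim follows. ∎

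**Proof of Theorem 1(b).** Both (C) and (P) are unchanged when the density is multiplied by a function bounded above and away from zero. We may thus assume that $p$ is log-concave. Let $K$ be its support, scaled to diameter $1$ and containing $0$ in its interior. Put $\delta=\operatorname{dist}(\cdot,\partial K)$.

Fix an interior point $x$. The coercive function $v\mapsto\int p(x+h)e^{v\cdot h}dh$ has a minimizer $v$. Call its minimum $Z$. Then $g(h)=p(x+h)e^{v\cdot h}/Z$ is a centered log-concave density. Moreover, $Z$ is at least the mass of a half-space through $x$. This half-space is a cap of width at least $\delta(x)$, so (C) gives $Z\gtrsim\delta(x)^2$.

Every isotropic log-concave density is bounded above and below on $B(0,1/9)$ by positive constants depending only on $d$ [11, Theorem 5.14]. By linear invariance, $\int g(h)g(-h)dh\ge c_d\,g(0)$. The density of $\mu^*$ therefore satisfies
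$$\mu^*(x)=2^dZ^2\int g(h)g(-h)\,dh\gtrsim Zp(x)\gtrsim\delta(x)^2p(x).$$

Choose $r>0$ with $t_0=\inf_{B(0,r)}p>0$. Since $p$ is bounded,
$$p\asymp\min(p,t_0)=\int_0^{t_0}1_{\{p>t\}}\,dt .$$
Apply Lemma 8 to each convex set $\{p>t\}$ and integrate in $t$. This gives $\operatorname{Var}_pf\lesssim\int\delta^2|\nabla f|^2p\lesssim\mathcal E(f)$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Proof of (a).** Apply the ordinary Poincaré inequality on the connected manifold $\mathcal M\times\mathcal M$ to the function $f((x+y)/2)$. After subtracting a constant from $f$, we have $\mathbb E_{\mu^*}f^2\lesssim\mathcal E(f)$.

Write $B_r$ for the centered ball of radius $r$ in $\mathbb R^k$. Choose finitely many $C^2$ parametrizations $\Psi:B_3\to\mathcal M$ such that the sets $\Psi(B_1)$ cover $\mathcal M$. For $a,h\in B_1$, put
$$z(a,h)=\tfrac12\big(\Psi(a+h)+\Psi(a-h)\big).$$
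The lower bound on the density gives, for every Borel function $g\ge0$,
$$\int_{B_1}\int_{B_1}g(z(a,h))\,dh\,da\lesssim\mathbb E_{\mu^*}g. \tag{6}$$

We have $z(a,0)=\Psi(a)$ and $|\partial_sz(a,sh)|\lesssim s|h|^2$. Integrating along this path and averaging over $h$ gives
$$|f(\Psi(a))|\lesssim\int_{B_1}|f(z(a,h))|\,dh+\int_0^1\!\!\int_{B_1}s|h|^2\,|\nabla f(z(a,sh))|\,dh\,ds .$$
With $w=sh$, the last term equals
$$\int_{B_1}|w|^2\,|\nabla f(z(a,w))|\int_{|w|}^1s^{-1-k}\,ds\,dw\ \le\ \int_{B_1}|w|^{2-k}\,|\nabla f(z(a,w))|\,dw .$$
For $k\le3$, the kernel $|w|^{2-k}$ belongs to $L^2(B_1)$. Apply Cauchy–Schwarz, integrate in $a$, use (6), and sum over the parametrizations. We obtain
$$\mathbb E_pf^2\lesssim\mathbb E_{\mu^*}f^2+\mathcal E(f)\lesssim\mathcal E(f).$$
This is (P), and Lemmas 1 and 2 give the other claims. ∎

**Proof of (b).** Let $x_0$ maximize $|x|$ on $\mathcal M$. For $w\in\mathcal M$, let $\mathbf n(w)$ be the orthogonal projection of $w$ onto the normal space at $w$. This field is continuous, with $\mathbf n(x_0)=x_0$ and $|\mathbf n|\le|x_0|$. We claim that $x_0$ has a neighborhood $U_0\subset\mathcal M$ such that
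$$\mathbf n(w)\cdot(w-x)\ge\tfrac14|w-x|^2\qquad(w\in U_0,\ x\in\mathcal M). \tag{7}$$

By (5), the quotient $\mathbf n(w)\cdot(w-x)/|w-x|^2$ is at least $1/2$ when $w=x_0$. If the claim fails, there are $w_j\to x_0$ and $x_j\ne w_j$ for which the quotient is below $1/4$. Compactness and continuity force $x_j\to x_0$.

In a chart with $\Psi(0)=x_0$, write $w_j=\Psi(a_j)$ and $x_j=\Psi(a_j+h_j)$. Pass to a subsequence with $h_j/|h_j|\to e$. Since $\mathbf n(w_j)$ is normal to $\mathcal M$, Taylor's formula shows that the quotients tend to
$$-\frac{x_0\cdot D^2\Psi(0)[e,e]}{2|D\Psi(0)e|^2}.$$
This is also the limit of the quotient for $w=x_0$ and $x=\Psi(se)$ as $s\to0$. It is therefore at least $1/2$, a contradiction. This proves (7).

Choose $r_1>0$ with $\mathcal M\cap B(x_0,2r_1)\subset U_0$, and put $U=\mathcal M\cap B(x_0,r_1)$. Let $z=(x+y)/2\in B(x_0,r_1)$ with $x,y\in\mathcal M$. A point $w\in\mathcal M$ nearest to $z$ lies in $U_0$. Averaging (7) for $x$ and $y$ gives
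$$|x_0|\operatorname{dist}(z,\mathcal M)\ge\mathbf n(w)\cdot(w-z)\ge\tfrac18\big(|w-x|^2+|w-y|^2\big)\ge\tfrac1{16}|x-y|^2.$$
Consequently, for every probability measure $q$ on $\mathcal M$ and every $r\le1$,
$$\mu_{mid}(p,q)\{z\in B(x_0,r_1):\operatorname{dist}(z,\mathcal M)\le r\}\le\sup_yp\big(B(y,C\sqrt r)\big)\lesssim r^{k/2}\le r^2.$$

Lemma 6 therefore applies to every $\varphi\in C_c^\infty(B(x_0,r_1))$. If $q|_U\ne p|_U$, choose $\varphi$ with $\mathbb E_p\varphi\ne\mathbb E_q\varphi$. Then (3) gives $V(p,q)=\infty$.

Now take $q=p$. Given $\eta>0$, choose $\varphi$ with $0<p\{\varphi\ne0\}\le\eta$. The functions of Lemma 6 eventually violate (4). Hence $\gamma_n\to0$ by Lemma 7. ∎

## Appendix D: Proof of Theorem 3

Assume $B(0,r_0)\subset K$. The density of $\mu^*$ at $x$ is $2^d\int p(y)p(2x-y)\,dy\asymp\omega(x)$. Thus
$$\mathcal E(f)\asymp\int_K\omega\,|\nabla f|^2. \tag{8}$$
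Put $S_x=(K-x)\cap(x-K)$. Then $|S_x|=\omega(x)$, and $\delta(x)$ is the radius of the largest centered ball in $S_x$.

Let $v_u(t)=|K\cap\{T_u\le t\}|$. A homothety about a point of $K$ where $T_u=0$ gives
$$v_u(at)\le a^dv_u(t)\qquad(a\ge1). \tag{9}$$

The next lemma collects classical properties of Macbeath regions [4, 6]. The choice of cap in (b) also appears in [3].

**Lemma 9.** *Let $x$ be an interior point of $K$.*

*(a) If $y\in x+\frac12S_x$, then $\frac12S_x\subset S_y\subset\frac32S_x$.*

*(b) There is a unit vector $u$ such that $t=T_u(x)$ satisfies*
$$t\ge\delta(x),\qquad T_u\le2t\ \text{ on }x+S_x,\qquad\tfrac12\omega(x)\le v_u(t)\le2^d\omega(x).$$

*Proof.* (a) Write $y=x+s/2$ with $s\in S_x$. If $h\in S_x$, then $y\pm h/2\in x+S_x\subset K$. If $h\in S_y$, then $x\pm\frac23h=\frac23(y\pm h)+\frac13(x-s)\in K$.

(b) All claims except the last inequality hold for every $u$, by the definition of $\delta$ and the symmetry of $S_x$. By the Brunn–Minkowski inequality, $\omega^{1/d}$ is concave on $K$. Hence $\{\omega>\omega(x)\}$ is an open convex set that does not contain $x$. Choose $u$ so that the cap $C=\{y\in K:u\cdot y\ge u\cdot x\}$ avoids this set. Then
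$$|C|^2=2^d\int_C|C\cap(2z-C)|\,dz\le2^d|C|\,\omega(x).\qquad∎$$

We now construct polynomials concentrated on these caps. Such needle polynomials are a standard tool in approximation theory; see, for example, [10].

**Lemma 10.** *Let $n\ge2(m+1)$ and $x\in K_n$. Fix a norm on the space of univariate polynomials $\pi$ of degree at most $m+1$. There is a linear map $\pi\mapsto f_{x,\pi}\in F_n$ such that, uniformly in $x$ and $n$,*
$$\mathbb E_p|f_{x,\pi}|\lesssim\|\pi\|\,\omega(x),\qquad\mathbb E_pf_{x,\pi}^2\gtrsim\|\pi\|^2\omega(x),\qquad\mathcal E(f_{x,\pi})\lesssim\|\pi\|^2\frac{\omega(x)^2}{\delta(x)^2}.$$
*Moreover, $f_{x,1}\ge1$ on $x+S_x$.*

*Proof.* Take $u$ and $t$ from Lemma 9(b), so that $n^{-2}\le t\le1$. Put $L=2d+m+2$, $A=3(L+1)$ and $j=\lceil1/(A\sqrt t)\rceil$. Define $\Phi$ on $[0,1]$ by
$$\Phi(\sin^2\alpha)=\Big(\frac{\sin j\alpha}{j\sin\alpha}\Big)^2.$$
It is a polynomial of degree $j-1$, with $\Phi(0)=1$ and $0\le\Phi(s)\le\min\{1,A^2t/s\}$. Markov's inequality gives $|\Phi'|\le2(j-1)^2\le2/(A^2t)$ on $[0,1]$. In particular, $\Phi\ge1/2$ on $[0,\min(2t,1)]$.

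The polynomial $P=(2\Phi)^{L+1}$ has degree at most $n/3$. It is at least $1$ on $[0,\min(2t,1)]$, and
$$|P(s)|+t|P'(s)|\lesssim(1+s/t)^{-L}\qquad(0\le s\le1).$$
Set $f_{x,\pi}=P(T_u)\,\pi(T_u/t)$. Its degree is at most $n$, and $f_{x,1}\ge1$ on $x+S_x$. On $K$,
$$|f_{x,\pi}|+t|\nabla f_{x,\pi}|\lesssim\|\pi\|\,(1+T_u/t)^{-2d-1}.$$
By (1) and (9), for $i\ge0$,
$$p\{T_u\le2^it\}\lesssim2^{id}\omega(x),\qquad\mu^*\{T_u\le2^it\}\lesssim2^{2id}\omega(x)^2.$$
Summing over dyadic shells and using $t\ge\delta(x)$ proves the two upper bounds.

Let $a(s)$ be the $(d-1)$-volume of $K\cap\{T_u=s\}$. For $d\ge2$, the function $a^{1/(d-1)}$ is concave on $[0,t]$. For $d=1$, $a$ is constant. In either case, $a(s)\ge3^{1-d}v_u(t)/t$ on $[t/3,2t/3]$. Therefore
$$\mathbb E_pf_{x,\pi}^2\gtrsim v_u(t)\int_{1/3}^{2/3}\pi(s)^2ds\gtrsim\omega(x)\|\pi\|^2.\qquad∎$$

**Proof of Theorem 3.** Write $\beta_n=\beta_{F_n}$.

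*Step 1: upper bounds.* Take $n$ so large that $\tau=1/(r_0n^2)\le1/4$. Put $K'=(1-\tau)K$, so that $K'\subset K_n$.

Let $g$ be a univariate polynomial of degree at most $n$, and let $\Gamma$ be the maximum of $|g|$ on $I=[1/2,1-\tau]$. Markov's inequality gives $\max_I|g^{(i)}|\le(8n^2)^i\Gamma$. Hence $|g|\ge\Gamma/2$ on a subinterval of $I$ of length $1/(16n^2)$. By Taylor expansion, also $|g|\le e^{8/r_0}\Gamma$ on $[1-\tau,1]$. Thus
$$\int_{1-\tau}^1|g|^\ell\lesssim\int_I|g|^\ell\qquad(\ell=1,2).$$
Applying this along rays gives $\int_K|f|^\ell\lesssim\int_{K'}|f|^\ell$ for every $f\in F_n$. Apply it to $f$ minus a constant, and use Lemma 8 on $K'$. We obtain
$$\mathbb E_p|f-\mathbb E_pf|^\ell\lesssim\int_{K_n}\delta^\ell|\nabla f|^\ell .$$
For $\ell=2$, use (8). For $\ell=1$, use Cauchy–Schwarz and (8). This yields
$$\frac1{\lambda_1}\lesssim\sup_{K_n}W,\qquad\beta_n\lesssim\int_{K_n}W. \tag{10}$$

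*Step 2: the rate.* Fix $x\in K_n$. The functions $f_{x,\pi}$ with mean zero form a space of dimension at least $m+1$. On this space, Lemma 10 gives $\mathcal E(f)\lesssim W(x)^{-1}\operatorname{Var}_pf$. Hence $\lambda_{m+1}\lesssim1/\sup_{K_n}W$.

Both $\sigma(F_n)$ and $\sup_{K_n}W$ are positive and nondecreasing in $n$. Lemma 1 and (10) therefore give $1/\gamma_n\asymp\sup_{K_n}W$.

*Step 3: the value.* Choose a maximal family of points $x_i\in K_n$ such that the sets $A_i=x_i+\frac12S_{x_i}$ are disjoint. The family is finite, since each $A_i$ contains a ball of radius $n^{-2}/2$.

For $y\in K_n$, the set $y+\frac12S_y$ meets some $A_i$. Applying Lemma 9(a) at a common point gives $S_y\subset3S_{x_i}$ and $S_{x_i}\subset3S_y$. Thus $y\in x_i+2S_{x_i}$ and $W(y)\le3^{d+2}W(x_i)$. It follows that
$$\int_{K_n}W\lesssim Z,\qquad\text{where }Z=\sum_i\delta(x_i)^2.$$

Let $\varepsilon_i$ be independent uniform signs, and set
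$$f=\sum_i\varepsilon_iW(x_i)f_{x_i,1}\in F_n .$$
The cross terms vanish on averaging over the signs. Lemma 10 therefore gives
$$\mathbb E_\varepsilon\,\mathcal E(f)\lesssim Z,\qquad\mathbb E_\varepsilon(\mathbb E_pf)^2\lesssim\sum_i\delta(x_i)^4\le Z .$$
For $y\in A_i$, we have $\mathbb E_\varepsilon|f(y)|\ge\mathbb E_\varepsilon[\varepsilon_if(y)]\ge W(x_i)$. Since the sets $A_i$ are disjoint,
$$Z\lesssim\sum_iW(x_i)\,p(A_i)\le\mathbb E_\varepsilon\mathbb E_p|f|\le\mathbb E_\varepsilon\Big[\sqrt{\beta_n\mathcal E(f)}+|\mathbb E_pf|\Big]\lesssim(\sqrt{\beta_n}+1)\sqrt Z .$$
Linear test functions show that $\beta_n\gtrsim1$. Hence $\int_{K_n}W\lesssim Z\lesssim\beta_n$. Together with (10) and Lemma 2, this proves the formula for $\bar V_n$.

Finally, polynomials are dense in $C^1$ on $K$, so $\beta_{C_b^1}=\sup_n\beta_n$. The criterion for well-posedness follows from Lemma 2. ∎

## Appendix E: Proof of the Performance Comparisons

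**Proof of Corollary 1.** Since $\omega\gtrsim\delta^d$, we have $\sup_{K_n}W\lesssim n^{2(d-2)_+}$. This gives the lower bounds on $\gamma_n$ and settles $d\le2$.

Let $\tau=1/(r_0n^2)$, and let $x_0$ maximize $|x|$ on $K$. The point $x=(1-\tau)x_0$ belongs to $K_n$. Its Macbeath region lies in the cap of width $2\tau|x_0|$ in the direction of $x_0$. By (5), $\omega(x)\lesssim\tau^{(d+1)/2}$, so $W(x)\gtrsim n^{d-3}$.

In a ball, each Macbeath region is the union of two spherical caps of height $\delta$. Hence
$$W\asymp\delta^{(3-d)/2}, \tag{11}$$
and the order $n^{d-3}$ is attained.

If $v$ is a vertex of a polytope, some $u$ satisfies $T_u(y)\gtrsim|y-v|$ on $K$. The Macbeath region of $x=(1-\tau)v\in K_n$ then has diameter $O(\tau)$. Thus $W(x)\gtrsim\tau^{2-d}\asymp n^{2(d-2)}$. ∎

**Proof of Corollary 2.** The gauge of $S_x$ is $\max(1/t_+,1/t_-)$. The closed unit ball of the Hilbert norm at $x$ therefore lies between $S_x$ and $2S_x$. The Busemann density is a constant divided by the volume of this ball, so $d\mathrm{Vol}\asymp dx/\omega(x)$.

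Write $x=(1-s)b$ with $b\in\partial K$. Then $r_0s\le\delta(x)\le s$. The cross-ratio formula for the Hilbert distance gives $d_K(0,x)=\frac12\log(1/s)+O(1)$; see also [17, Lemma 9]. Hence $\delta\asymp e^{-2d_K(0,\cdot)}$, and
$$W\,dx\asymp e^{-4d_K(0,x)}\,d\mathrm{Vol},\qquad\mathcal B_{\log n-C}\subset K_n\subset\mathcal B_{\log n+C}.$$
For $r\ge1$, decomposing into unit shells gives
$$\max\{1,\ e^{-4r}\mathrm{Vol}(\mathcal B_r)\}\lesssim\int_{\mathcal B_r}W\lesssim\sum_{0\le j\le r}e^{-4j}\,\mathrm{Vol}(\mathcal B_{j+1}).$$
With Theorem 3, this proves the formula for the exponent. It also shows that $\int_KW$ is finite if $\mathrm{Ent}(K)<4$ and infinite if $\mathrm{Ent}(K)>4$.

The quoted results of [16, 17] give $\mathrm{Ent}(K)\le3$ for $d\le4$, and $\mathrm{Ent}(K)=0$ for polytopes. Integrating (11) gives the claim about balls and their entries in Table 1. ∎

**Proof of Lemma 5.** None of the four measures depends on $\psi$. Each changes by a factor in $[1/2,3/2]$ under a reweighting. Lemmas 1 and 2 therefore apply, with $\mathcal E$ defined by the corresponding equilibrium measure. Since $\lambda_{m+1}$ is nonincreasing in $n$, it suffices to prove (P).

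For $p_d$ and $p_g$, this is the ordinary Poincaré inequality on $\mathcal M$ or $K$. For the other two measures, use
$$|f(x)-f(y)|^2\le|x-y|^2\int_0^1|\nabla f(\alpha x+(1-\alpha)y)|^2\,d\alpha .$$
For $\mu_{GP}$, integrate over independent $x,y\sim p$. For $\mu_{g,anc}$, let $x$ be the anchor and integrate over $y\sim p$. In both cases the integrated left side is at least $\operatorname{Var}_pf$, and $|x-y|$ is bounded. ∎
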